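\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Simple Proof of the Competitive Bound\\ for Agnostic Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many labels an active learner needs depends heavily on the hypothesis class
and the input distribution. Price and Zhou showed that one polynomial-time
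algorithm is nevertheless competitive on every instance, even under adversarial
noise of rate $\eta$. If $m^*$ queries suffice for error $O(\eta)$, their
algorithm reaches error $O(\eta)$ with
$O((m^*+\log\frac1\delta)\log\frac N\delta)$ queries, where $N$ is a covering
number of the class and $\delta$ is the failure probability.

We give a short, self-contained proof of this result. Our algorithm runs
multiplicative weights, chooses its queries to split \emph{pairs} of distant
hypotheses, and returns the hypothesis with the fewest mistakes. The analysis
consists of two short lemmas and Markov's inequality. It also improves the bound
to $O(m^*\log\frac N\delta)$.
\end{abstract}

\section{Introduction}

An active learner decides which points get labeled. For threshold functions on a
line this saves an exponential number of labels, and for some other classes it
saves almost none. A general-purpose learner is therefore best judged against the
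optimal strategy for the instance in front of it.

We study this comparison for agnostic binary classification. The learner knows a
class $H$ of hypotheses $h:\X\to\{0,1\}$ and the marginal $\D_X$ of an otherwise
unknown distribution $\D$ on $\X\times\{0,1\}$. Write
\[
  \err(h):=\Pr_{(x,y)\sim\D}[h(x)\ne y],
  \qquad
  \norm{g-h}:=\Pr_{x\sim\D_X}[g(x)\ne h(x)].
\]
A query to $x$ returns a fresh label drawn from $\D$ conditioned on $x$. Under
the promise that some hypothesis has error at most $\eta$, the learner must find
one with error at most $\eta+\eps$. As in \citet{PZ23}, the input is a finite
truth table for $H$, and we take $\X$ to be the support of $\D_X$.

Without noise, \citet{Das04} showed that greedy splitting identifies the target
within an $O(\log|H|)$ factor of the optimal number of queries. \citet{PZ23}
obtained the agnostic analogue, and theirs is the only proof of it that we know.
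Their algorithm has two stages. The first runs multiplicative weights while
detecting and capping heavy balls of hypotheses, and the second holds a
tournament among the centers of those balls. The analysis solves a max--min
problem over query distributions, bounds the variance of a logarithmic potential,
applies a variant of Freedman's inequality twice, and counts the capped balls.
How much of this does the theorem need?

\paragraph{Our Results.}
We prove the theorem without any of these steps. We keep the definitions of
\citet{PZ23}. An algorithm \emph{solves} $(H,\D_X,\eta,\eps,\delta)$ with $k$
queries if, whenever $\D$ has marginal $\D_X$ and satisfies the promise, it has
probability at least $1-\delta$ of returning some $\wh h\in H$ with
$\err(\wh h)\le\eta+\eps$ after at most $k$ queries. The least achievable $k$ is
$m^*(H,\D_X,\eta,\eps,\delta)$. The covering number $N(H,\D_X,\eta)$ is the least
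number of closed balls of radius $\eta$, centered in $H$, that cover $H$.

\begin{theorem}[Competitive Bound]\label{thm:main}
Let $\eta\ge0$, $\eps\ge3200\eta$ and $0<\delta<1$. Algorithm~\ref{alg:pairs}
solves $(H,\D_X,\eta,\eps,\delta)$ with at most
\[
  42\cdot m^*\!\left(H,\D_X,200\eta,\frac\eps8,\frac1{100}\right)
  \cdot\ln\frac{N(H,\D_X,\eta)}{\delta}
\]
queries, in time polynomial in $|H|$, $|\X|$ and $\log\frac1\delta$.
\end{theorem}

Theorem~1.1 of \citet{PZ23} gives, for some constants $c_1,c_2,c_3$ and all
$\eps\ge c_1\eta$, polynomial time and query complexity
\[
  O\!\left(\Big(m^*\big(H,\D_X,c_2\eta,c_3\eps,\tfrac1{100}\big)
  +\log\tfrac1\delta\Big)\log\frac{N(H,\D_X,\eta)}\delta\right).
\]
Theorem~\ref{thm:main} gives this guarantee with $(c_1,c_2,c_3)=(3200,200,1/8)$,
and it removes the $\log\frac1\delta$ added to $m^*$. We achieve it with a
simpler algorithm and do not reanalyze theirs. Their separate result that the
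logarithmic overhead is NP-hard to avoid is not treated here.

\paragraph{Extension.}
For one-dimensional thresholds the same algorithm needs only
$O(\log\frac1{\eps\delta})$ queries (Corollary~\ref{cor:thresholds}). The
corresponding bound in \citet{PZ23} is
$O(\log\frac1{\eps\delta}\log\frac{\log(1/\eps)}{\delta})$.

\subsection{Related Work}

Our proof invokes no earlier result, but it borrows several ideas. From
\citet{PZ23} we take the reduction to a packing, the use of multiplicative
weights with queries spread over the most uncertain points, and the adversary who
moves labels toward the majority vote. Our stopping rule follows a suggestion in
their Remark~1. Lemma~\ref{lem:opt} plays the role of their Lemma~2.1. Its proof
is shorter because it names the query set in advance, so that one explicit
adversary suffices.

\paragraph{Pairs of hypotheses.}
Measuring progress by the distant pairs that remain is the idea behind the
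splitting index of \citet{Das05}. \citet{GKR10} weight a pair by the product of
the weights of its ends, and \citet{CHK17} discount such weights to handle noisy
tests in a Bayesian model. \citet{ZPN25} sample a distant pair to keep a
distribution from concentrating. They study realizable logistic regression and
obtain a bound polynomial in $m^*$.

The analysis closest to ours is that of \citet{TH20}, which builds on
\citet{TD17} and \citet{Now11}. For a multiplicative-weights posterior $\pi$ and
a distance $d$, they show that $\E_{g,h\sim\pi}[d(g,h)]/\pi(h^*)^k$ contracts in
expectation. Our potential is theirs, with $k=2$ and with $d$ the indicator of
being far apart. They assume that the target's label is the most likely one at
every point, by a fixed margin, and their bounds are in terms of an average
splitting index. Our contribution is to show that, under a suitable query rule,
this potential contracts at rate $\Omega(1/m^*)$ under \emph{adversarial} noise,
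and that the competitive bound needs nothing more.

\paragraph{Future Work.}
We inherit two restrictions from \citet{PZ23}: $\eps$ must be at least a constant
multiple of $\eta$, and the learner must know $\D_X$. We do not know whether an
equally short argument can dispense with either.

\section{Algorithm Overview}\label{sec:overview}

Fix an instance as in Theorem~\ref{thm:main}. Let $m^*$ and $N$ denote the two
quantities in its bound. Let $H'\subseteq H$ be a maximal set whose pairwise
distances exceed $2\eta$. A ball of radius $\eta$ contains at most one member of
$H'$, so $|H'|\le N$. By maximality every hypothesis is within $2\eta$ of $H'$,
so we can fix
\[
  h^*\in H'\quad\text{with}\quad\err(h^*)\le3\eta .
\]
Each $h\in H'$ carries a weight $w(h)$, which starts at $1$ and is halved
whenever $h$ gets a query wrong.

\paragraph{Handling concentration.}
The natural plan is to draw a hypothesis in proportion to $w$ and query where its
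label is uncertain. This can fail when $w$ concentrates on a small ball far from
$h^*$, and the capping in \citet{PZ23} is there to repair that failure. We draw a
distant pair instead. Let
\[
  P:=\{(g,h)\in H'\times H':\norm{g-h}>\eps/2\}.
\]
If $P$ is empty, any member of $H'$ is a valid answer. Otherwise define
\begin{equation}\label{eq:lambda}
  W:=\sum_{(g,h)\in P}w(g)w(h),
  \qquad
  \lambda(g):=\frac1W\sum_{h:\,(g,h)\in P}w(g)w(h).
\end{equation}
Draw $(g,h)\in P$ with probability $w(g)w(h)/W$. Since $P$ is symmetric, both
ends have distribution $\lambda$. At most one end can lie within $\eps/4$ of any
given hypothesis. So, \emph{whatever the weights are},
\begin{equation}\label{eq:spread}
  \Pr_{h\sim\lambda}\big[\norm{h-u}\le\eps/4\big]\le\frac12
  \qquad\text{for every }u\in H.
\end{equation}

\paragraph{Handling noise.}
Define the uncertainty at $x$, and the total uncertainty at level $t$ or above,
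by
\begin{equation}\label{eq:r}
  r(x):=\min_{y\in\{0,1\}}\Pr_{h\sim\lambda}[h(x)\ne y],
  \qquad
  M(t):=\E_{x\sim\D_X}\big[r(x)\,\one_{r(x)\ge t}\big].
\end{equation}
We will query a random point of a set $\{x:r(x)\ge\tau\}$. A higher $\tau$ gives
more informative points, but a smaller set that is easier to corrupt. We take the
highest $\tau$ for which the uncertainty in the set outweighs the whole noise
budget, in the sense that $M(\tau)>40\eta$. Since $M$ is a nonincreasing,
left-continuous step function that vanishes for $t>1/2$, a highest such level
exists as soon as any level qualifies. This completes the description of
Algorithm~\ref{alg:pairs}.

\begin{algorithm}[ht]
\caption{Multiplicative Weights on Distant Pairs}\label{alg:pairs}
\begin{algorithmic}
\State Compute $H'$ and $P$. If $P=\emptyset$, return any member of $H'$.
\State Set $s\gets0$, and $w(h)\gets1$ for all $h\in H'$.
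\While{$s<4\ln(|H'|^2/\delta)$}
  \State Compute $\lambda$, $r$ and $M$ from \eqref{eq:lambda} and \eqref{eq:r}.
  \State Let $\tau$ be the largest number with $M(\tau)>40\eta$.
  \State Draw $x\sim\D_X$ conditioned on $r(x)\ge\tau$, and query its label $y$.
  \State Halve $w(h)$ for each $h\in H'$ with $h(x)\ne y$, and set $s\gets s+\tau$.
\EndWhile
\State \Return a hypothesis $\wh h\in H'$ of largest weight.
\end{algorithmic}
\end{algorithm}

\paragraph{The two lemmas.}
The first lemma says that $\tau$ is large unless the instance is hard for every
algorithm. Let $m$ be the optimal number of queries for
$(H,\D_X,200\eta,\eps/8,1/100)$ under the additional promise that the label is a
deterministic function of $x$. The extra promise can only help, and under it one
can query every point and return the best hypothesis. Hence
\begin{equation}\label{eq:m}
  m\le\min\{m^*,|\X|\}.
\end{equation}

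\begin{lemma}[Connection to OPT]\label{lem:opt}
If a distribution $\lambda$ on $H'$ satisfies \eqref{eq:spread}, then $m\ge1$ and
$M(\frac1{5m})>40\eta$. In particular, in every round of
Algorithm~\ref{alg:pairs}, $\tau$ exists and $\tau\ge\frac1{5m}$.
\end{lemma}

The second lemma says that each query makes progress in proportion to $\tau$.
Progress is measured by the potential
\[
  \Phi:=\frac{W}{w(h^*)^2}.
\]

\begin{lemma}[Potential Decay]\label{lem:decay}
Condition on the history before a round, which determines $\Phi$ and $\tau$. The
potential $\Phi'$ after the round satisfies $\E[\Phi']\le e^{-\tau/4}\,\Phi$.
\end{lemma}

The potential starts at $|P|\le N^2$, so $O(m\log\frac N\delta)$ rounds bring its
expectation down to $\delta$. Once $\Phi<1$, every hypothesis far from $h^*$ is
lighter than $h^*$, so the heaviest hypothesis is a valid answer.
Sections~\ref{sec:opt} and~\ref{sec:upper} give the full proofs.

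\paragraph{Better Bounds for Thresholds.}
The algorithm is never told $m^*$, and it stops sooner when $\tau$ is larger than
Lemma~\ref{lem:opt} guarantees. The following consequence is not needed for
Theorem~\ref{thm:main}. It uses the percentile argument from Corollary~2.4 of
\citet{PZ23}.

\begin{corollary}\label{cor:thresholds}
Let $H$ consist of threshold functions $h_\theta(x)=\one_{x\ge\theta}$ on
$\X\subset\mathbb R$. If $0<\eps\le1/2$ and $\eps\ge6400\eta$, then
$(H,\D_X,\eta,\eps,\delta)$ can be solved with $O(\log\frac1{\eps\delta})$
queries.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:pairs} with $\eta'=\eps/6400\ge\eta$ and $\eps'=\eps/2$.
By Theorem~\ref{thm:main}, with probability at least $1-\delta$ its error is at
most $\eta'+\eps'\le\eps$. Consecutive members of $H'$ disagree on disjoint sets
of mass more than $2\eta'$, so $|H'|=O(1/\eps)$. It remains to show that
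$\tau\ge1/5$ in every round.

Let $F(t)=\Pr_{h_\theta\sim\lambda}[\theta\le t]$, and let $a$ and $b$ be the
least numbers with $F(a)\ge1/5$ and $F(b)\ge4/5$. Then $\theta\in[a,b]$ with
probability at least $3/5$, so \eqref{eq:spread} with $u=h_a$ forces
$\D_X([a,b))>\eps'/4$. Since $r\ge1/5$ on $[a,b)$, we get
$M(1/5)>\eps'/20>40\eta'$.
\end{proof}

\section{Proof of Lemma~\ref{lem:opt}}\label{sec:opt}

\begin{proof}
Let $f(x)$ be a majority label at $x$ under $\lambda$, so that
$r(x)=\Pr_{h\sim\lambda}[h(x)\ne f(x)]$. Let $S=\{x:5m\,r(x)\ge1\}$. It suffices
to prove $\E_{x\sim\D_X}[r(x)\one_{x\in S}]>40\eta$, since this also makes $S$
nonempty and hence $m\ge1$. Suppose instead that
\begin{equation}\label{eq:contra}
  \E_{x\sim\D_X}[r(x)\one_{x\in S}]\le40\eta .
\end{equation}

For $h\in H'$, let $f_h$ be the labeling that equals $f$ on $S$ and equals $h$
off $S$. Let $\A$ be an algorithm achieving $m$. We may assume that on every
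labeling it returns a member of $H$ after at most $m$ queries, by cutting it off
otherwise. Draw $h\sim\lambda$, and run $\A$ twice with the same random coins,
chosen independently of $h$. The first run sees the labels $f$ and returns $u$.
The second sees the labels $f_h$ and returns $v$. The first run is independent of
$h$. Consider four events.

\begin{enumerate}
\item $\norm{h-f_h}>200\eta$. The mean of $\norm{h-f_h}$ is the left side of
  \eqref{eq:contra}, so this has probability at most $1/5$ by Markov's
  inequality. (If $\eta=0$, it has probability $0$.)

\item $\norm{h-f_h}\le200\eta$ and $\norm{f_h-v}>200\eta+\eps/8$. The first
  inequality says that $f_h$ satisfies the promise made to $\A$, and the second
  says that $\A$ fails. This has probability at most $1/100$.

\item $u\ne v$. This requires $f_h(x)\ne f(x)$ at one of the at most $m$ points
  $x$ queried in the first run. Fix the coins, and with them these points. The
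  two labels never differ if $x\in S$, and they differ with probability
  $r(x)<\frac1{5m}$ if $x\notin S$. So the event has probability at most $1/5$.

\item $\norm{h-u}\le\eps/4$. Since $u$ is independent of $h$, this has
  probability at most $1/2$ by \eqref{eq:spread}.
\end{enumerate}

The four bounds add up to less than $1$, so some outcome avoids all four events.
For that outcome,
\[
  \frac\eps4<\norm{h-u}=\norm{h-v}\le\norm{h-f_h}+\norm{f_h-v}
  \le400\eta+\frac\eps8 .
\]
This contradicts $\eps\ge3200\eta$.
\end{proof}

\section{Query Complexity Upper Bound}\label{sec:upper}

\subsection{Potential Decay}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Let $(x,y)$ be the query and its label, and let primes denote values after the
update. Weights never increase, so
\[
  \frac{W'}{W}
  \le\frac1W\sum_{(g,h)\in P}w'(g)\,w(h)
  =\E_{g\sim\lambda}\left[\frac{w'(g)}{w(g)}\right]
  =1-\frac12\Pr_{g\sim\lambda}[g(x)\ne y]
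  \le1-\frac{r(x)}2 .
\]
The denominator $w(h^*)^2$ is divided by $4$ if $h^*(x)\ne y$, and is unchanged
otherwise. Hence
\begin{equation}\label{eq:step}
  \frac{\Phi'}{\Phi}
  \le\Big(1-\frac{r(x)}2\Big)\big(1+3\cdot\one_{h^*(x)\ne y}\big)
  \le1-\frac{r(x)}2+3\cdot\one_{h^*(x)\ne y}.
\end{equation}
Let $p$ be the $\D_X$-mass of the set $\{r\ge\tau\}$ from which $x$ is drawn. It
is positive because $M(\tau)>0$. The query satisfies $\E[r(x)]=M(\tau)/p\ge\tau$
and $\Pr[h^*(x)\ne y]\le\err(h^*)/p\le3\eta/p$. The choice of $\tau$ gives
$9\eta\le M(\tau)/4$. Taking expectations in \eqref{eq:step},
\[
  \frac{\E[\Phi']}{\Phi}
  \le1-\frac{M(\tau)}{2p}+\frac{9\eta}{p}
  \le1-\frac{M(\tau)}{4p}
  \le1-\frac\tau4\le e^{-\tau/4}. \qedhere
\]
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Any $\wh h\in H'$ with $(\wh h,h^*)\notin P$ is a valid answer, because
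\[
  \err(\wh h)\le\err(h^*)+\norm{\wh h-h^*}\le3\eta+\eps/2\le\eta+\eps .
\]
So if $P=\emptyset$, the algorithm is correct and makes no queries. Assume
$P\ne\emptyset$, which implies $N\ge2$.

\emph{Queries.} By Lemma~\ref{lem:opt}, $m\ge1$ and every round adds at least
$\frac1{5m}$ to $s$. The number of rounds is therefore always at most
\begin{equation}\label{eq:rounds}
  \big\lceil20m\ln(|H'|^2/\delta)\big\rceil\le42\,m\ln(N/\delta),
\end{equation}
and $m\le m^*$ by \eqref{eq:m}.

\emph{Correctness.} By Lemma~\ref{lem:decay}, no round increases $e^{s/4}\Phi$ in
conditional expectation. This quantity starts at $|P|\le|H'|^2$ and the number of
rounds is bounded, so its final value has expectation at most $|H'|^2$. At the
end $e^{s/4}\ge|H'|^2/\delta$, so the final potential satisfies
$\E[\Phi]\le\delta$. The output $\wh h$ has the largest weight, so if
$(\wh h,h^*)\in P$ then
\[
  \Phi\ge\frac{w(\wh h)\,w(h^*)}{w(h^*)^2}\ge1 .
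\]
By Markov's inequality, this has probability at most $\delta$.

\emph{Time.} Computing $H'$ and $P$ takes $O(|H|^2|\X|)$ arithmetic operations. A
round takes $O(|H|^2+|H||\X|)$ operations to compute $\lambda$ and $r$, and one
sort of $\X$ by $r$ to find $\tau$. By \eqref{eq:m} and \eqref{eq:rounds} there
are at most $42|\X|\ln(|H|/\delta)$ rounds. Each weight is $2^{-j}$ with $j$ at
most the number of rounds, so all numbers have polynomial length.
\end{proof}

\paragraph{Remark.}
Only the running time needs $H$ and $\X$ to be finite. If $N$ and $m^*$ are
finite, then $H'$ is finite, $r$ takes finitely many values, and the proofs of
correctness and of the query bound are unchanged.

\section{Conclusion}

The competitive bound of Price and Zhou follows from multiplicative weights once
the queries are chosen to split distant pairs. One end of such a pair is never
concentrated in a small ball, so the comparison with the optimal algorithm
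applies in every round, and a single supermartingale finishes the proof. The
resulting algorithm has one stage, does not need to know $m^*$, and makes
$O(m^*\log\frac N\delta)$ queries.

\begin{thebibliography}{9}

\bibitem[Chen et~al.(2017)]{CHK17}
Yuxin Chen, S.~Hamed Hassani, and Andreas Krause.
\newblock Near-optimal Bayesian active learning with correlated and noisy tests.
\newblock In \emph{AISTATS}, 2017. arXiv:1605.07334.

\bibitem[Dasgupta(2004)]{Das04}
Sanjoy Dasgupta.
\newblock Analysis of a greedy active learning strategy.
\newblock In \emph{Advances in Neural Information Processing Systems 17}, 2004.

\bibitem[Dasgupta(2005)]{Das05}
Sanjoy Dasgupta.
\newblock Coarse sample complexity bounds for active learning.
\newblock In \emph{Advances in Neural Information Processing Systems 18}, 2005.

\bibitem[Golovin et~al.(2010)]{GKR10}
Daniel Golovin, Andreas Krause, and Debajyoti Ray.
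\newblock Near-optimal Bayesian active learning with noisy observations.
\newblock In \emph{Advances in Neural Information Processing Systems 23}, 2010.
arXiv:1010.3091.

\bibitem[Nowak(2011)]{Now11}
Robert~D. Nowak.
\newblock The geometry of generalized binary search.
\newblock \emph{IEEE Transactions on Information Theory}, 57(12):7893--7906, 2011.

\bibitem[Price and Zhou(2023)]{PZ23}
Eric Price and Yihan Zhou.
\newblock A competitive algorithm for agnostic active learning.
\newblock In \emph{Advances in Neural Information Processing Systems 36}, 2023.
arXiv:2310.18786.

\bibitem[Tosh and Dasgupta(2017)]{TD17}
Christopher Tosh and Sanjoy Dasgupta.
\newblock Diameter-based active learning.
\newblock In \emph{ICML}, 2017. arXiv:1702.08553.

\bibitem[Tosh and Hsu(2020)]{TH20}
Christopher Tosh and Daniel Hsu.
\newblock Diameter-based interactive structure discovery.
\newblock In \emph{AISTATS}, 2020. arXiv:1906.02101.

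\bibitem[Zhou et~al.(2025)]{ZPN25}
Yihan Zhou, Eric Price, and Trung Nguyen.
\newblock Near-polynomially competitive active logistic regression.
\newblock In \emph{AISTATS}, 2025. arXiv:2503.05981.

\end{thebibliography}

\end{document}
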